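# The Limit of Bias Correction in Factor-Augmented Regressions with Weak Factors and Unknown Error Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the bias of a factor-augmented regression can be removed if the idiosyncratic errors of the $N$ predictors are correlated within unknown clusters of at most $m=o(N)$ units. The weakest signal eigenvalue has order $N^{\alpha_r}$. We assume separated signal eigenvalues, light-tailed errors, loadings that are not concentrated on any $m$ units, and a sample length with $N^{1-\alpha_r}/\sqrt T\to0$ and $\log N/T\to0$. The optimal rate for the regression coefficients is then
$$T^{-1/2}\left\{1+N^{-\alpha_r}\sqrt{m\log(N/m)}\right\}.$$
An estimator with a centered normal limit at rate $\sqrt T$ throughout the model exists if and only if $m\log(N/m)=o(N^{2\alpha_r})$. The lower bound applies to every estimator, however large $T$ is, and has no logarithmic slack. The estimator that attains it uses a combinatorial search. We also give an example in which this estimator is asymptotically unbiased, while the thresholded plug-in correction and the randomized split-panel jackknife leave almost all of the bias.

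**Keywords.** Factor model, Minimax lower bound, Bias correction, Unknown clusters, Weak factors.

## 1 Introduction

A factor-augmented regression summarizes a large panel of predictors by a few latent variables. Its two equations are
$$y_{t+h}=\gamma^{*\prime}f_t^*+\beta'w_t+\epsilon_{t+h},\qquad t=1,\dots,T,\tag{1}$$
$$x_{t,i}=b_i^{*\prime}f_t^*+e_{t,i},\qquad i=1,\dots,N,\tag{2}$$
where $f_t^*\in\mathbb R^r$ is latent and $w_t\in\mathbb R^p$ is observed. Substituting principal component (PC) estimates for $f_t^*$ introduces measurement error, which biases the least squares (LS) estimator.

For strong factors, Bai and Ng (2006) show that the bias is negligible if $\sqrt T/N\to0$. Gonçalves and Perron (2014, 2020) correct it when this ratio has a finite limit. Bai and Ng (2023) obtain an unbiased limit for weaker loadings.

Jiang, Uematsu and Yamagata (2025), hereafter JUY, derive the bias when the signal eigenvalues have orders $N^{\alpha_1}\ge\dots\ge N^{\alpha_r}$. They require $\alpha_r>1/2$, $N^{1-\alpha_r}/\sqrt T\to0$ and $\sqrt T=O(N^{\alpha_r})$. They propose two corrections meant to accommodate cross-correlated errors: a plug-in based on a thresholded covariance estimator, and a split-panel jackknife. Jiang and Yamagata (2026) report an explicit bias formula for the population rotation and add a bootstrap correction. They keep the three restrictions and assume that the relevant error covariance can be estimated consistently.

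We ask how much cross-correlation *any* correction can tolerate. We consider errors that are correlated within clusters of at most $m$ units, such as industries or regions, whose membership is unknown. Of the three restrictions we keep only $N^{1-\alpha_r}/\sqrt T\to0$. Under the assumptions of Section 2, which include light tails and loadings spread over many more than $m$ units, the answer is governed by
$$\tau_N=\frac{\sqrt{m\log(N/m)}}{N^{\alpha_r}}.$$

Our main result is a lower bound. Unless $\tau_N\to0$, every estimator of $\beta$ is off center by an amount of order at least $\tau_N/\sqrt T$ in some Gaussian design. Since $\beta$ does not depend on the rotation of the factors, no choice of rotation matrix avoids this.

We then construct an estimator that differs from LS on the true factors by $O_p(\tau_N/\sqrt T)+o_p(1/\sqrt T)$. Thus for $\alpha_r\ge1/2$ the bias can be removed for every $m=o(N)$, with no upper limit on $T$. For $\alpha_r<1/2$ it can be removed exactly when $m=o(N^{2\alpha_r}/\log N)$. Finally, we show by example that the two corrections of JUY do not reach this boundary, even within their range of $(N,T,\alpha_r)$.

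The closest lower bounds we know are those of Zhu (2019), for factor models and panel regressions without strong factors, and Bing, Bunea and Wegkamp (2022), for latent factor regression with clustered loadings and uncorrelated errors. Neither concerns unknown error clusters. Choi and Yuan (2024) and Fan, Yan and Zheng (2024) study inference on weak factors and loadings themselves. Devijver and Gallopin (2018) estimate covariance matrices with unknown blocks, and Žignić, Begušić and Kostanjčar (2024) do so within a factor model. Our target is a single regression coefficient, for which a matrix-norm lower bound would not suffice.

The proof compares two random partitions with different, growing numbers of clusters. It builds on the second moment method that Banks et al. (2018) apply to a fixed number of planted clusters. Chen and Xu (2016) study recovery of a growing number of clusters. Rush et al. (2022) compare two planted models, with lower bounds against low-degree polynomial tests. Here we need a bound against all tests.

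Section 2 sets out the model and Section 3 states the results. Section 4 concludes. All proofs are in the appendices.

**Notations.** $\|\cdot\|_2$ is the Euclidean or spectral norm and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. For an index set $I$, $A_I$ collects the rows of $A$ in $I$ and $A_{II}$ is the principal submatrix. For symmetric $A$, put $\|A\|_{(k)}=\max_{|I|\le k}\|A_{II}\|_2$. Limits are taken as $N\to\infty$, with $T$ and $m$ depending on $N$. The constant $C$ may change between lines, and "w.p.a.1" means with probability approaching one.

## 2 Preliminaries

### 2.1 Factor-augmented regression

Stack (1) and (2) as $y=F^*\gamma^*+W\beta+\epsilon$ and $X=F^*B^{*\prime}+E$. The dimensions $r,p\ge1$ are fixed and known. The matrix $B^*$ is nonrandom, and $F^*$ and $B^*$ have rank $r$.

We use the population rotation $H$ of Jiang, Uematsu and Yamagata (2023). It makes $F^0=F^*H$ and $B^0=B^*H'^{-1}$ satisfy
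$$T^{-1}F^{0\prime}F^0=I_r,\qquad B^{0\prime}B^0=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r).$$
Put $Z^0=(F^0,W)$, $\gamma^0=H^{-1}\gamma^*$ and $\delta^0=(\gamma^{0\prime},\beta')'$. The benchmark is the infeasible estimator
$$\hat\delta_{or}=(Z^{0\prime}Z^0)^{-1}Z^{0\prime}y.$$
As usual, the signs of estimated factors are aligned with those of $F^0$. Estimators of $\beta$ do not depend on this convention.

### 2.2 Assumptions

Throughout,
$$m/N\to0,\qquad N^{1-\alpha_r}/\sqrt T\to0,\qquad \log N/T\to0.\tag{3}$$
The last condition follows from the second unless $\alpha_r=1$. Fix $0<\alpha_r\le\dots\le\alpha_1\le1$ and a constant $M$ that is sufficiently large given $(r,p)$.

Let $\mathcal C_m$ be the set of symmetric $N\times N$ matrices that are block diagonal for some partition of the units into sets of size at most $m$. Let $\mathcal B_m(\ell)$ be the set of $N\times r$ matrices $B$ for which some set $J$ with $|J|\le Mm$ satisfies
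$$\|B_Ia\|_2\le\ell\,\|B_Ja\|_2\quad\text{for all }a\in\mathbb R^r\text{ and }|I|\le m.$$

**Assumption 1** (Signal strength). W.p.a.1, $M^{-1}\le\lambda_kN^{-\alpha_k}\le M$ for $k\le r$, and $\lambda_{k+1}\le(1-M^{-1})\lambda_k$ for $k<r$.

**Assumption 2** (Clustered errors).

(i) $\mathbb E[E]=0$, and $\Sigma_e=T^{-1}\mathbb E[E'E]$ lies in $\mathcal C_m$ with $\|\Sigma_e\|_2\le M$.

(ii) For every unit vector $v$ and $x\ge1$, each of the following inequalities fails with probability at most $2e^{-x}$:
$$\big|T^{-1}\|Ev\|_2^2-v'\Sigma_ev\big|\le M\big(\sqrt{x/T}+x/T\big),\qquad \|F^{0\prime}Ev\|_2\le M\sqrt{Tx}.$$

**Assumption 3** (Loadings). $B^*\in\mathcal B_m(1/13)$.

**Assumption 4** (Regression).

(i) $\mathbb E\|(Z^0,\epsilon)'Ev\|_2^2\le MT$ for every unit vector $v$.

(ii) $\delta^0=O_p(1)$, $T^{-1}Z^{0\prime}Z^0\to_p\Sigma_{ZZ}$ and $T^{-1/2}Z^{0\prime}\epsilon\to_dN(0,\Sigma_{Z\epsilon})$, with both matrices positive definite.

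Assumption 4(ii) gives $\sqrt T(\hat\delta_{or}-\delta^0)\to_dN(0,\Sigma_\delta)$, where $\Sigma_\delta=\Sigma_{ZZ}^{-1}\Sigma_{Z\epsilon}\Sigma_{ZZ}^{-1}$.

Assumption 2(i) places no lower bound on within-cluster correlations, so the clusters need not be recoverable. Serial dependence and heteroskedasticity are allowed. For example, let $\operatorname{vec}(E)$ be a linear transformation, of bounded spectral norm, of independent standardized variables that are uniformly sub-Gaussian. If $E$ is independent of $(F^*,W,\epsilon)$ and $(w_t,\epsilon_{t+h})$ has bounded second moments, then Assumptions 2(ii) and 4(i) hold. The quadratic bound is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

Assumption 3 separates factors from clusters, in the spirit of the row-deletion condition of Anderson and Rubin (1956). It is invariant to rotation. For $r=1$ it holds if $169A^2m\le Mm$ and at least $169A^2m$ loadings are, in absolute value, within an integer factor $A$ of the largest. It excludes a factor that loads on only a few clusters.

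A *design* is a sequence of laws indexed by $N$, and $\mathcal P_m$ is the set of designs satisfying Assumptions 1–4. Parameters may vary with $N$, so a statement about every design is a uniformity requirement.

## 3 Bias Analysis

### 3.1 A lower bound for all corrections

Let $\beta_1$ be the first element of $\beta$.

**Theorem 1.** *Suppose that (3) holds and $\tau_N$ is bounded away from zero along a subsequence. For every estimator $\check\beta_1$ based on $(y,W,X)$, there is a design in $\mathcal P_m$ such that, along that subsequence,*
$$\liminf\ \max_{s=\pm1}\ \mathbb P\left(s\sqrt T(\check\beta_1-\beta_1)\ge\frac{\tau_N}{60}\right)\ge\frac12 .$$
*The design is Gaussian and i.i.d. over $t$. Its errors $E$ are independent of $(F^*,W,\epsilon)$ and satisfy $\max_i\sum_j|(\Sigma_e-I_N)_{ij}|\to0$. If $\tau_N\to\infty$, the same bound holds for estimating $\|\gamma^0\|_2$.*

The bound is one-sided, so it excludes a centered normal limit with any variance. The errors in these designs also meet the weak dependence conditions in Assumption 2 of JUY.

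The idea is as follows. Take clusters of about $\mu$ units with a common within-cluster covariance $\rho$. They shift the bias by an amount proportional to $\mu\rho/N^{\alpha_r}$. The average covariance across units does not reveal $\mu\rho$, because a slightly stronger factor has the same effect on it. The dispersion of the sample covariances reveals only $\mu\rho^2$. Replacing $(\mu,\rho)$ by $(\mu/4,2\rho)$ preserves $\mu\rho^2$ and halves $\mu\rho$.

We prove that no test distinguishes these two cases when $T\mu\rho^2$ is a small multiple of $\log(N/\mu)$. To reach this level, we compare both with a Wishart law whose degrees of freedom are slightly below $T$, which reproduces the extra dispersion. Matching low moments of a reference law is a known device in planted problems; see the discussion in Schramm and Wein (2022).

### 3.2 A correction that attains the bound

Let $S=T^{-1}X'X$ and $\bar m=\lceil(2M+1)m\rceil$. First, choose $(\tilde B,\tilde\Sigma_e)$ to minimize
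$$\|S-BB'-\Sigma\|_{(\bar m)}\quad\text{over }B\in\mathcal B_m(1/12),\ \Sigma\in\mathcal C_m,\tag{4}$$
up to a tolerance $1/T$. Searching a countable dense subset makes the choice measurable. The criterion is a two-sided version of the sparse eigenvalue statistic of Berthet and Rigollet (2013).

Second, let $\tilde\Lambda$ and $\tilde U$ contain the $r$ largest eigenvalues of $S-\tilde\Sigma_e$ and their orthonormal eigenvectors. Put $\tilde F=X\tilde U\tilde\Lambda^{-1/2}$ and
$$\tilde\delta=\begin{pmatrix}TI_r&\tilde F'W\\W'\tilde F&W'W\end{pmatrix}^{-1}\begin{pmatrix}\tilde F'y\\W'y\end{pmatrix}.\tag{5}$$
This is well defined w.p.a.1. Using $TI_r$ in place of $\tilde F'\tilde F$ is the classical moment correction for measurement error (Fuller, 1987). The estimator uses $r$, $m$ and $M$, but not the exponents $\alpha_k$.

**Theorem 2.** *Suppose that (3) and Assumptions 1–4 hold. Then*
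$$\sqrt T(\tilde\delta-\hat\delta_{or})=O_p(\tau_N)+o_p(1).$$
*In particular, $\sqrt T(\tilde\delta-\delta^0)\to_dN(0,\Sigma_\delta)$ if $\tau_N\to0$.*

The ratio $\sqrt T/N^{\alpha_r}$ may diverge, so the bias being removed can be much larger than the standard error. For comparison, the standard spectral bound for thresholding a matrix with $m$ nonzero entries per row is $m\sqrt{\log N/T}$ (Bickel and Levina, 2008). Used in our second step, that bound would cover clusters only up to about $N^{\alpha_r}$ units, rather than $N^{2\alpha_r}$.

The two theorems together give the exact boundary.

**Corollary 1.** *Suppose that (3) holds.*

*(i) The optimal rate for $\beta$, and for $\delta^0$, over $\mathcal P_m$ is $(1+\tau_N)/\sqrt T$. That is, $\tilde\delta$ attains it in every design, and if $\sqrt T(\check\beta-\beta)=O_p(b_N)$ in every design, then $1+\tau_N=O(b_N)$.*

*(ii) An estimator for which $\sqrt T(\check\delta-\delta^0)$ has a centered normal limit in every design exists if and only if $m\log(N/m)=o(N^{2\alpha_r})$.*

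*(iii) This condition always holds if $\alpha_r\ge1/2$. If $\alpha_r<1/2$, it is equivalent to $m=o(N^{2\alpha_r}/\log N)$.*

### 3.3 The plug-in and jackknife corrections

Consider the following design with $r=p=1$, Gaussian and i.i.d. over $t$.

- The pair $(f_t^*,w_t)$ has zero mean, unit variances and correlation $\sigma\in(-1,1)$. This pair, $\epsilon_{t+h}$ and $e_t$ are independent.
- Every loading equals $N^{(\alpha-1)/2}$, where $1/2<\alpha<1$ and $\sqrt T/N^\alpha\to c_2\in(0,\infty)$.
- $N$ is an even multiple of $m$, with $m/N^\alpha\to\infty$ and $m/N\to0$.
- Each diagonal block of $\Sigma_e$ is $I_m+\theta\,1_m1_m'/m$, for a fixed $\theta>0$.

Let $\hat\beta$ be LS on the PC factor. Let $\hat\beta_{pl}$ be the plug-in correction of JUY for their rotation $\hat H_q$. It uses the thresholded residual covariance matrix (Fan, Liao and Mincheva, 2013), with off-diagonal thresholds at least $C_0\sqrt{\log N/T}$. Let $\hat\beta_{jk}$ be their jackknife, which is $2\hat\beta$ minus the average of the half-panel estimators over a fixed number of random splits.

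**Theorem 3.** *In this design, let $\kappa=\sigma\gamma^*/(1-\sigma^2)$, and let $C_0$ and $M$ be sufficiently large. After centering at $\beta$ and scaling by $\sqrt T$, the four estimators are asymptotically normal with the variance of $\hat\beta_{or}$ and the following means.*

| $\hat\beta$ | $\hat\beta_{pl}$ | $\hat\beta_{jk}$ | $\tilde\beta$ |
|---|---|---|---|
| $c_2\kappa(1+\theta)$ | $c_2\kappa\theta$ | $c_2\kappa\theta$ | $0$ |

When $\kappa\ne0$, both existing corrections leave the fraction $\theta/(1+\theta)$ of the bias, which can be arbitrarily close to one. The fraction $2-2^{\alpha}$ in Theorem 4 of JUY does not hold here. Its derivation treats each half-panel as a copy of the full model with $N/2$ in place of $N$. In this design a random split instead halves both the signal eigenvalue and the cluster sizes.

## 4 Conclusion

Under (3) and Assumptions 1–4, the bias can be removed exactly when $m\log(N/m)$ is negligible relative to the square of the weakest signal eigenvalue. The upper limit on $T$ in existing results can therefore be dropped in this model. The exponent $1/2$ is the smallest strength at which all clusters of size $o(N)$ can be tolerated.

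Two questions remain open. We do not know whether a polynomial-time estimator reaches the same boundary, since (4) searches over partitions. We also have not treated short panels in which $N^{1-\alpha_r}/\sqrt T$ does not vanish.

## Appendix A: Proofs of results in Section 3.1

In the two lemmas, $n$ and $K$ are integers such that, for some fixed $\varepsilon>0$,
$$K\to\infty,\qquad \mu:=n/K\ge n^\varepsilon,\qquad T\ge n^{1+\varepsilon}.\tag{A.1}$$
Every fixed power of $\log K$ is then negligible relative to every positive power of $K$, $\mu$ or $T/n$.

**Lemma A.1.** *Throw $n$ balls independently and uniformly into $K^2$ cells, with counts $n_a$. Put $\Phi=\sum_a(n_a-n/K^2)^2-n$. If $0<s\mu\le(\log K)/18$, then*
$$\mathbb E\big[e^{s\Phi/2}\,1\{\max_an_a\le2\mu\}\big]\le\exp\{s^2\mu^2/4+o(1)\}.$$

*Proof.* **Step 1: reduction to independent cells.** Let $Y_a$ be independent Poisson variables with mean $\nu=(n+\sqrt n\log K)/K^2$, and let $\phi(y)=(y-\nu)^2-y$. By Chebyshev's inequality, $j=\sum_aY_a-n$ lies in $[0,2\sqrt n\log K]$ w.p.a.1.

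Given such a $j$, write $Y_a=n_a+d_a$, where the $d_a$ count $j$ further independent balls. Since $j\le n$, the event $\mathcal D=\{\max_ad_a\le\mu\}$ has probability at least $1-K^2(e/K)^\mu\to1$.

Put $\bar n_a=n_a-n/K^2$ and $\bar d_a=d_a-j/K^2$. A sum of squares is smallest about its mean, and $d_a^2\ge d_a$. Hence
$$\sum_a\phi(Y_a)\ge\sum_a(\bar n_a+\bar d_a)^2-n-j\ge\Phi+2\sum_a\bar n_a\bar d_a-j^2/K^2 .$$
Here $sj^2/K^2\le(\log K)^3/K\to0$, and $\mathbb E[\bar d_a\mid\mathcal D]=0$ by symmetry. Jensen's inequality, conditional on $j$, $(n_a)$ and $\mathcal D$, gives
$$\mathbb E\big[e^{s\Phi/2}1\{\max_an_a\le2\mu\}\big]\le(1+o(1))\Big(\mathbb E\big[e^{s\phi(Y)/2}1\{Y\le3\mu\}\big]\Big)^{K^2},\tag{A.2}$$
where $Y$ is Poisson with mean $\nu$.

**Step 2: one cell.** Bennett's inequality implies
$$\mathbb P(|Y-\nu|\ge x)\le2\exp\{-(x/2)\log(1+x/\nu)\}.$$
For $0\le x\le3\mu$, concavity and $\nu\le2\mu/K$ give $\log(1+x/\nu)\ge x\log K/(3\mu)$. On this range the tail is therefore at most $2e^{-3sx^2}$. Integrating it yields
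$$\mathbb E\big[e^{s(Y-\nu)^2}1\{Y\le3\mu\}\big]\le2.\tag{A.3}$$

Write $\phi=\phi(Y)$ and $\phi_+=\max(\phi,0)$, so that $\phi_+\le(Y-\nu)^2$. We claim that
$$\mathbb E\big[|\phi|^3e^{s\phi_+/2}1\{Y\le3\mu\}\big]\le C(\nu^2+\nu^3).$$
For $\nu\ge1$, use $\mathbb E\phi^6\le C\nu^6$, (A.3) and Cauchy–Schwarz. For $\nu<1$, note that $|\phi(0)|=\nu^2$, $|\phi(1)|\le2\nu$ and $|\phi(y)|\le y^2$ for $y\ge2$. The event $Y\le3$ then contributes at most $C\nu^2$. The event $Y\ge4$ does too, by $\mathbb E[\phi^61\{Y\ge4\}]\le C\nu^4$, (A.3) and Cauchy–Schwarz.

Now $\mathbb E\phi=0$ and $\mathbb E\phi^2=2\nu^2$. Also $e^x\le1+x+x^2/2+|x|^3e^{x_+}$, and $1+x+x^2/2>0$. Thus
$$\mathbb E\big[e^{s\phi/2}1\{Y\le3\mu\}\big]\le1+s^2\nu^2/4+Cs^3(\nu^2+\nu^3).$$
Finally, $K^2s^2\nu^2=s^2\mu^2+o(1)$, and
$$K^2s^3(\nu^2+\nu^3)\le C(\log K)^3(\mu^{-1}+K^{-1})\to0.$$
Substitution in (A.2) proves the lemma. ∎

For a labeling $g\in\{1,\dots,K\}^n$, let $n_a$ now denote the size of cluster $a$. Define
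$$\mathcal G=\Big\{g:\ \max_an_a\le2\mu,\ \ \Big|\sum_a(n_a-\mu)^2-n\Big|\le nK^{-1/4}\Big\}.$$
Independent uniform labels belong to $\mathcal G$ w.p.a.1. The first condition fails with probability at most $Ke^{-\mu/3}$. For the second, $\sum_a(n_a-\mu)^2/\mu$ has mean $K-1$ and variance at most $2K$.

Let $P_g$ have entries $1\{g_i=g_j\}$, and put
$$\Xi_g=P_g-K^{-1}1_n1_n',\qquad \Omega_g=\Xi_g-(1-K^{-1})I_n.$$
Then $\Omega_g$ has zero diagonal, and $\Xi_g$ is the Gram matrix of the centered label indicators. For $g\in\mathcal G$,
$$0\preceq\Xi_g\preceq2\mu I_n,\qquad\|\Omega_g\|_2\le2\mu,\qquad\|\Omega_g\|_{\mathrm F}^2=n\mu\{1+O(K^{-1}+\mu^{-1})\}.\tag{A.4}$$
The last relation follows from $\|\Omega_g\|_{\mathrm F}^2=(1-2/K)(\sum_an_a^2-n)+n(n-1)/K^2$.

The $n\times n$ Wishart density with real degrees of freedom $t>n-1$ and mean $\Sigma$ is
$$w_{t,\Sigma}(S)=e^{-\psi(t/2)}(\det\Sigma)^{-t/2}(\det S)^{(t-n-1)/2}\exp\{-\tfrac t2\operatorname{tr}(\Sigma^{-1}S)\}.$$
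Here $\psi(x)=\log\Gamma_n(x)-nx\log x$, and $\Gamma_n$ is the multivariate gamma function.

**Lemma A.2.** *Let $1\le c\le(\log K)/20$ and $\rho=\sqrt{c/(T\mu)}$. Let $\bar p$ be the average of $w_{T,I_n+\rho\Omega_g}$ over $g\in\mathcal G$, and let $q=w_{(1-c/n)T,I_n}$. Then $\int\bar p^2/q\to1$.*

*Proof.* Put $\eta=c/n$ and $\theta=\rho\mu\le(cn^{-\varepsilon})^{1/2}$. For $g,\tilde g\in\mathcal G$, write
$$A=\rho\Omega_g,\qquad\tilde A=\rho\Omega_{\tilde g},\qquad\Psi=\tfrac12\operatorname{tr}(\Omega_g\Omega_{\tilde g}),$$
$$\Theta=2I-(I+A)^{-1}-(I+\tilde A)^{-1}.$$
The matrices $A$, $\tilde A$ and $\Theta$ have spectral norm $O(\theta)$. Moreover,
$$0\le\operatorname{tr}(\Xi_g\Xi_{\tilde g})=2\Psi+n(1-K^{-1})^2,\tag{A.5}$$
so $\Psi\ge-n/2$. All remainders below are uniform in $(g,\tilde g)$.

The function $w_{T,I+A}w_{T,I+\tilde A}/q$ is proportional to a Wishart density with $(1+\eta)T$ degrees of freedom and mean $\{I-\Theta/(1+\eta)\}^{-1}$. Since $(I+A)(I-\Theta)(I+\tilde A)=I-A\tilde A$, the logarithm of its integral is $J_1+J_2+J_3$, where
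$$\begin{aligned}
J_1&=\psi\big(\tfrac{(1+\eta)T}2\big)+\psi\big(\tfrac{(1-\eta)T}2\big)-2\psi\big(\tfrac T2\big),\\
J_2&=\tfrac T2\Big\{\log\det(I-\Theta)-(1+\eta)\log\det\big(I-\tfrac{\Theta}{1+\eta}\big)\Big\},\\
J_3&=-\tfrac T2\log\det(I-A\tilde A).
\end{aligned}$$

**The term $J_1$.** The trigamma function at $z>1/2$ is at most $1/(z-1/2)$. Hence
$$\psi''(x)\le\sum_{i=1}^n\Big(\frac1{x-i/2}-\frac1x\Big)\le\frac{n(n+1)}{4x(x-n/2)}.$$
It follows that
$$J_1\le\frac{\eta^2n^2}4\{1+O(\eta+n/T)\}=\frac{c^2}4+o(1).$$

**The term $J_2$.** For $|x|\le1/2$,
$$\log(1-x)-(1+\eta)\log\Big(1-\frac x{1+\eta}\Big)=-\sum_{k\ge2}\frac{x^k}k\{1-(1+\eta)^{1-k}\}\le-\frac{\eta x^2}{2(1+\eta)}+2\eta|x|^3 .$$
Thus $J_2\le-(T\eta/4)\|\Theta\|_{\mathrm F}^2\{1-O(\eta+\theta)\}$. By (A.4) and $\Psi\ge-n/2$,
$$T\|A+\tilde A\|_{\mathrm F}^2\ge2cn\{1-O(K^{-1}+\mu^{-1})\}.$$
Also $\|\Theta-A-\tilde A\|_{\mathrm F}\le C\theta\sqrt{cn/T}$. Therefore $J_2\le-c^2/2+o(1)$.

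**The term $J_3$.** The power series of the log determinant gives
$$J_3\le(c/\mu)\Psi+T\|A\tilde A\|_{\mathrm F}^2.$$
By (A.4) and (A.5),
$$\|\Xi_g\Xi_{\tilde g}\|_{\mathrm F}^2\le4\mu^2\operatorname{tr}(\Xi_g\Xi_{\tilde g})\le4\mu^2(2\Psi+n),\qquad\|\Xi_g\|_{\mathrm F}^2\le2\mu n.$$
Hence $\|\Omega_g\Omega_{\tilde g}\|_{\mathrm F}^2\le C\mu^2(\Psi+n)$. Since $T\rho^4\mu^2=c^2/T$, we obtain
$$J_3\le s\Psi+o(1),\qquad s=c/\mu+Cc^2/T.$$
This $s$ satisfies $s^2\mu^2=c^2+o(1)$, and $s\mu\le(\log K)/18$ for large $n$.

**Averaging over labelings.** Let $n_{ab}$ count the units with $(g_i,\tilde g_i)=(a,b)$. Direct expansion gives
$$\operatorname{tr}(\Xi_g\Xi_{\tilde g})=\sum_{a,b}\Big(n_{ab}-\frac n{K^2}\Big)^2-\frac1K\sum_a(n_a-\mu)^2-\frac1K\sum_b(\tilde n_b-\mu)^2 .$$
By (A.5) and the definition of $\mathcal G$, this implies $\Psi\le\Phi/2+\mu K^{-1/4}$, where $\Phi$ is computed from the $n_{ab}$. Also $\max n_{ab}\le2\mu$.

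Under independent uniform labels, the $n_{ab}$ are the cell counts of Lemma A.1. Consequently,
$$\int\frac{\bar p^2}q\le\frac{e^{-c^2/4+o(1)}}{\mathbb P(\mathcal G)^2}\,\mathbb E\big[e^{s\Phi/2}1\{\max n_{ab}\le2\mu\}\big]\le1+o(1).$$
The integral is at least one by Cauchy–Schwarz. ∎

*Proof of Theorem 1.* Work along the subsequence, and put $\lambda=N^{\alpha_r}$. We have $\lambda^2\le Cm\log(N/m)=o(N)$. Thus $\alpha_r<1/2$ and $m\ge\lambda^2/(C\log N)$. By (3), $T\ge N^{2-2\alpha_r}$ eventually.

Set
$$n=\lfloor N/r\rfloor,\qquad K_1=\lceil2n/m\rceil,\qquad K_2=4K_1,\qquad c=(\log K_1)/20.$$
Both $K_1$ and $K_2$ satisfy (A.1). For $j=1,2$, let $\mu_j=n/K_j$, $\rho_j=\sqrt{c/(T\mu_j)}$ and $\theta_j=\rho_j\mu_j$. Then
$$\theta_2=\theta_1/2,\qquad\theta_1\to0,\qquad\sqrt T\,\theta_1/\lambda=(1+o(1))\,\tau_N/\sqrt{40}.\tag{A.6}$$

**Step 1: the laws.** For each $j$ and each $g$ in the corresponding set $\mathcal G$, define a centered Gaussian law $\mathbb P_{j,g}$, i.i.d. over $t$, as follows.

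Divide the first $rn$ units into $r$ groups of size $n$. Factor $k$ has equal loadings on group $k$ and zero loadings elsewhere. Its squared loading norm is $2^{r-k}N^{\alpha_k}$ for $k<r$, and $\lambda-\theta_j$ for $k=r$.

The errors are independent of $(F^*,W,y)$. Outside group $r$ they are independent standard normals. On group $r$, with $u=1_n/\sqrt n$, their covariance is
$$(1-\rho_j+\rho_j/K_j)I_n+\rho_jP_g=I_n+\rho_j\Omega_g+\theta_juu'.$$

The variables $(f_{t,r}^*,w_{t,1},y_{t+h})$ have unit variances and
$$\operatorname{Cov}(w_{t,1},y_{t+h})=0,\qquad\operatorname{Cov}(f^*_{t,r},w_{t,1})=\operatorname{Cov}(f^*_{t,r},y_{t+h})=\sigma_j:=\tfrac12(1-\theta_j/\lambda)^{-1/2}.$$
The remaining factors and regressors are independent standard normals with zero coefficients. Gaussian projection gives (1), with an independent error and
$$\gamma_r^{*(j)}=\frac{\sigma_j}{1-\sigma_j^2},\qquad\beta_1^{(j)}=-\frac{\sigma_j^2}{1-\sigma_j^2}=-\frac1{3-4\theta_j/\lambda}.$$
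In particular,
$$\beta_1^{(2)}-\beta_1^{(1)}\ge\frac{4(\theta_1-\theta_2)}{9\lambda}=\frac{2\theta_1}{9\lambda}.\tag{A.7}$$
Outside the subsequence, and for small $N$, use the same law with $\rho_j=\theta_j=0$.

**Step 2: every sequence of these laws is in $\mathcal P_m$.** Clusters have at most $2\mu_j\le m$ units, and the absolute row sums of $\Sigma_e-I_N$ are $O(\theta_1)$. Assumptions 2 and 4(i) follow from Gaussianity and independence. For Assumption 3, let $J$ contain $169m$ units from each group.

The matrix $\Lambda^*=B^{*\prime}B^*$ is diagonal, with successive ratios at most $1/2$, and $T^{-1}F^{*\prime}F^*\to_pI_r$. Hence $\lambda_k/\Lambda^*_{kk}\to_p1$, which gives Assumption 1. Also $H'H\to_pI_r$. The identity $\Lambda^*(T^{-1}F^{*\prime}F^*)H=H\Lambda$ gives $H_{kl}\to_p0$ for $k<l$. Thus $H\to_pI_r$ after choosing signs. Since $\sigma_j\to1/2$, Assumption 4(ii) follows.

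**Step 3: the two mixtures merge.** Under $\mathbb P_{j,g}$, the predictors in group $r$ have covariance $I_n+\rho_j\Omega_g+\lambda uu'$. Their covariance with each of $w_{t,1}$ and $y_{t+h}$ is $\sqrt\lambda\,u/2$.

The observed data can therefore be generated by setting these predictors equal to $z_t+\sqrt\lambda\,u\bar f_t$, where $z_t\sim N(0,I_n+\rho_j\Omega_g)$. Here $\bar f_t$ has unit variance and covariance $1/2$ with each of $w_{t,1}$ and $y_{t+h}$. The variable $\bar f_t$ and all the other observables are independent of $z_t$, and their joint law does not depend on $(j,g)$.

Let $\bar{\mathbb P}_j$ be the law of the observed data averaged over $g\in\mathcal G$. The matrix $T^{-1}\sum_tz_tz_t'$ is sufficient for the covariance of $z_t$, and its averaged density is the $\bar p_j$ of Lemma A.2. The reference density $q$ depends only on $(c,n,T)$, so it is the same for both $j$. Hence
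$$\mathrm{TV}(\bar{\mathbb P}_1,\bar{\mathbb P}_2)\le\sum_{j=1}^2\frac12\Big(\int\bar p_j^2/q-1\Big)^{1/2}\to0.$$

**Step 4: conclusion.** Let $\bar\beta$ be the midpoint of $\beta_1^{(1)}$ and $\beta_1^{(2)}$. Then
$$\bar{\mathbb P}_1(\check\beta_1\ge\bar\beta)+\bar{\mathbb P}_2(\check\beta_1\le\bar\beta)\ge1-o(1).$$
For each $N$, some $\mathbb P_{j,g}$ therefore gives its corresponding event probability at least $1/2-o(1)$. By (A.6) and (A.7), this event implies a one-sided error of at least $(1+o(1))\tau_N/(9\sqrt{40T})$. Since $9\sqrt{40}<60$, these laws form the required design.

For the last claim, $\gamma_r^{*(1)}-\gamma_r^{*(2)}\ge5(\theta_1-\theta_2)/(9\lambda)$, which exceeds the bound in (A.7). Moreover,
$$\|\gamma^0\|_2=T^{-1/2}\|F^*\gamma^*\|_2=\gamma_r^{*(j)}+O_p(T^{-1/2}).$$
The remainder is negligible when $\tau_N\to\infty$, so the same argument applies. ∎

## Appendix B: Proofs of results in Sections 3.2 and 3.3

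Put $\lambda=N^{\alpha_r}$ and $a_N=N/(T\lambda)$, so that $a_N=o(T^{-1/2})$ by (3). Define $U=B^0\Lambda^{-1/2}$, $G=T^{-1}E'F^0$ and $\bar B=B^0+G$. Then
$$S=\bar B\bar B'+\Sigma_e+\Delta,\qquad\Delta=T^{-1}E'E-\Sigma_e-GG'.\tag{B.1}$$

The column space of $U$ is nonrandom. For $A=(F^0,W,y)$, Assumption 4 therefore gives
$$\|T^{-1}E'A\|_2=O_p(\sqrt{N/T}),\qquad\|T^{-1}U'E'A\|_2=O_p(T^{-1/2}).\tag{B.2}$$

Taking a $1/4$-net of the unit sphere on each support of size $k$ requires at most $(9eN/k)^k$ points in total. Let $d_N=\sqrt{m\log(N/m)/T}$, which is at most $\sqrt{N/T}$. Assumption 2(ii), a union bound and (B.2) give
$$\|\Delta\|_{(\bar m)}=O_p(d_N+N/T),\qquad\max_{|I|\le\bar m}\|G_I\|_2=O_p(d_N),\tag{B.3}$$
$$\|\Delta\|_2=O_p(\sqrt{N/T}+N/T),\qquad\|U'\Delta U\|_2=O_p(T^{-1/2}).\tag{B.4}$$

**Lemma B.1.** *If $B_1,B_2\in\mathcal B_m(1/12)$ and $\Sigma_1,\Sigma_2\in\mathcal C_m$, then*
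$$\|\Sigma_1-\Sigma_2\|_2\le7\,\|B_1B_1'+\Sigma_1-B_2B_2'-\Sigma_2\|_{(\bar m)}.$$

*Proof.* Write $D=\Sigma_1-\Sigma_2$, $L=B_1B_1'-B_2B_2'$ and $\zeta=\|L+D\|_{(\bar m)}$. Let $\Pi_j$ set to zero all entries outside the blocks of the partition for $\Sigma_j$. Every nonzero entry of $D$ lies in a block of at least one partition, so
$$D=\Pi_1D+\Pi_2D-\Pi_1\Pi_2D.$$
Each term is block diagonal, and its blocks are principal submatrices of $D$ of order at most $m$. Hence $\|D\|_2\le3\|D\|_{(m)}$.

Fix $I$ with $|I|\le m$. Let $J$ be the union of $I$ and the two sets in the definition of $\mathcal B_m(1/12)$, so that $|J|\le\bar m$. Let $P_j$ project $\mathbb R^J$ onto the column space of $(B_j)_J$. Every unit vector $v$ supported on $I$ has $\|P_jv\|_2\le1/12$.

Since $(I_{|J|}-P_1)L_{JJ}(I_{|J|}-P_2)=0$, we have
$$L_{JJ}=P_1L_{JJ}+(I_{|J|}-P_1)L_{JJ}P_2.$$
Thus $|v'L_{JJ}v|\le\|L_{JJ}\|_2/6\le(\zeta+\|D\|_2)/6$. It follows that
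$$\|D\|_2\le3\{\zeta+(\zeta+\|D\|_2)/6\},$$
which rearranges to the claim. ∎

**Lemma B.2.** *Let $D$ be a symmetric random matrix with $\|D-\Sigma_e\|_2=O_p(d)$, where $d/\lambda\to0$. Let $(\tilde U,\tilde\Lambda)$ be the $r$ leading eigenpairs of $S-D$. Put $V=\tilde U\tilde\Lambda^{-1/2}$, $\tilde F=XV$ and $Q=\bar B'V$. Under (3) and Assumptions 1, 2 and 4,*
$$Q=I_r+O_p(d/\lambda)+o_p(T^{-1/2}),$$
$$T^{-1}\tilde F'(W,y)=Q'\,T^{-1}F^{0\prime}(W,y)+O_p(d^2/\lambda^2)+o_p(T^{-1/2}).$$

*Proof.* Put $R=\Sigma_e-D+\Delta$ and $\omega=\sqrt{a_N}+d/\lambda\to0$. By (B.2) and (B.4), $\|R\|_2=O_p(\lambda\omega)$ and $\|G\|_2=O_p(\sqrt\lambda\,\omega)$. Weyl's inequalities give $\tilde\lambda_k/\lambda_k\to_p1$.

The eigenvalue equation, and its product with $V'$, read
$$\bar BQ+RV=V\tilde\Lambda,\qquad Q'Q=I_r-V'RV.\tag{B.5}$$
In particular $Q=O_p(1)$. With $M_U=I_N-UU'$, the first equation gives
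$$M_U\tilde U=M_U(GQ+RV)\tilde\Lambda^{-1/2}=O_p(\omega).\tag{B.6}$$

Let $\xi=d/\lambda+(T\lambda)^{-1/2}+a_N$, so that $\omega^2=O(\xi)$. Split $\tilde U=UU'\tilde U+M_U\tilde U$ and apply (B.2), (B.4) and (B.6). This yields
$$\|\tilde U'R\tilde U\|_2+\|U'R\tilde U\|_2=O_p(d+T^{-1/2}+\lambda\omega^2)=O_p(\lambda\xi),$$
$$T^{-1}V'E'(F^0,W,y)=O_p\big((T\lambda)^{-1/2}+\omega^2\big).\tag{B.7}$$
Hence $Q'Q=I_r+O_p(\xi)$ and $G'V=O_p(\xi)$.

Next, multiply the first equation of (B.5) by $U'$ and use $U'V=\Lambda^{-1/2}(Q-G'V)$. For $k<l$,
$$\Big(1-\frac{\tilde\lambda_l}{\lambda_k}\Big)Q_{kl}=-\lambda_k^{-1/2}(U'GQ+U'RV)_{kl}-\frac{\tilde\lambda_l}{\lambda_k}(G'V)_{kl}=O_p(\xi).$$
By Assumption 1, the coefficient on the left is bounded away from zero w.p.a.1. So $Q$ is both lower triangular and orthogonal up to $O_p(\xi)$. Working backward from its last column shows that it is within $O_p(\xi)$ of a diagonal sign matrix. Since $Q=T^{-1}F^{0\prime}\tilde F$, the sign convention gives the first claim.

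The second claim follows from $\tilde F=F^0(Q-G'V)+EV$ and (B.7). ∎

*Proof of Theorem 2.* Let $J$ be the set in Assumption 3. Covering all units by $\lceil N/m\rceil$ sets of size at most $m$ shows that
$$\sigma_{\min}^2(B_J^0)\ge\lambda_r/\lceil N/m\rceil.$$
By (B.3) and (3),
$$\frac{\max_{|I|\le\bar m}\|G_I\|_2^2}{\sigma_{\min}^2(B_J^0)}=O_p(a_N\log N)=o_p(1).$$
Since $B^0\in\mathcal B_m(1/13)$, it follows that $\bar B\in\mathcal B_m(1/12)$ w.p.a.1.

On this event $(\bar B,\Sigma_e)$ is feasible in (4). By (B.1) and Lemma B.1,
$$\|\tilde\Sigma_e-\Sigma_e\|_2\le7\big(2\|\Delta\|_{(\bar m)}+T^{-1}\big)=O_p(d_N+N/T).$$
Apply Lemma B.2 with $D=\tilde\Sigma_e$ and $d=d_N+N/T$. Here $d/\lambda\to0$ and $\sqrt T\,d/\lambda=\tau_N+o(1)$.

After division by $T$, the matrix and vector in (5) differ from $T^{-1}Z^{0\prime}Z^0$ and $T^{-1}Z^{0\prime}y$ by $O_p(d/\lambda)+o_p(T^{-1/2})$. Assumption 4(ii) completes the proof. ∎

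*Proof of Corollary 1.* Theorem 2 gives attainability in (i) and sufficiency in (ii). Theorem 1 gives necessity in (ii), and the lower bound in (i) along subsequences with $\tau_N\ge1$.

When $\tau_N<1$, take the Gaussian design of Appendix A with uncorrelated errors and shift $\beta_1$ by $T^{-1/2}$. The two laws have bounded Kullback–Leibler divergence, so no estimator has error $o_p(T^{-1/2})$ under both.

For (iii), $\alpha_r\ge1/2$ implies $\tau_N^2\le(m/N)\log(N/m)\to0$. If $\alpha_r<1/2$ and $m\le N^{2\alpha_r}$, then $\log(N/m)$ has the same order as $\log N$. ∎

*Proof of Theorem 3.* The design satisfies (3) and Assumptions 1–4, and $\tau_N\to0$. Theorem 2 gives the result for $\tilde\beta$.

**Least squares.** Apply Lemma B.2 with $D=0$ and $d=1$, so that $\tilde F$ is the PC factor. Write $(\hat u,\hat\lambda)$ for the leading eigenpair of $S$, and let $u=1_N/\sqrt N$. Since $N/T\to0$, we have $\|\Delta\|_2=o_p(1)$. Then (B.5) and (B.6) give
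$$Q^2=1-u'\Sigma_eu/\lambda+o_p(T^{-1/2}).$$
In terms of the sample second moments of $(f^0_t,w_t,y_{t+h})$,
$$\hat\beta=\frac{s_{wy}-Q^2s_{wf}s_{fy}}{s_{ww}-Q^2s_{wf}^2}+o_p(T^{-1/2}).$$
At $Q^2=1$ the ratio equals $\hat\beta_{or}$, and its derivative in $Q^2$ converges to $-\kappa$. Hence
$$\sqrt T(\hat\beta-\hat\beta_{or})=\kappa\sqrt T\,u'\Sigma_eu/\lambda+o_p(1)\to_pc_2\kappa(1+\theta).\tag{B.8}$$

**Jackknife.** In a random half-panel, the count $n_a$ from cluster $a$ has mean $m/2$ and variance at most $m/4$. The counterpart of $u'\Sigma_eu$ is therefore
$$1+\frac{2\theta}{Nm}\sum_an_a^2=1+\theta/2+o_p(1),$$
and the counterpart of $\lambda$ is $\lambda/2$. Conditional on the split, the expansion in (B.8) gives the limit $c_2\kappa(2+\theta)$. The estimator $\hat\beta_{or}$ is common to all halves. Thus
$$\sqrt T(\hat\beta_{jk}-\hat\beta_{or})\to_pc_2\kappa\{2(1+\theta)-(2+\theta)\}=c_2\kappa\theta.$$

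**Plug-in.** In this design, $\hat\beta_{pl}=\hat\beta-\hat\kappa\,\hat u'\hat\Sigma_e\hat u/\hat\lambda$, where $\hat\kappa\to_p\kappa$ is the sample analogue of $\kappa$. The matrix $\hat\Sigma_e$ thresholds the off-diagonal entries of $\hat MS\hat M$, with $\hat M=I_N-\hat u\hat u'$.

Here $S=\bar B\bar B'+R$ with $R=\Sigma_e+\Delta$. By (B.5),
$$\|\hat M\bar B\|_2^2=O_p(\lambda^{-1})=O_p(T^{-1/2}).$$
By (B.6), $\|\hat u-u\|_2=o_p(T^{-1/4})$. Also $\Sigma_eu=(1+\theta)u$ and $N^{-1/2}=o(T^{-1/4})$. Gaussian concentration bounds all entries of $\Delta u$ by $O_p(\sqrt{\log N/T})$.

The entries of $\hat u$ and $R\hat u$ are therefore uniformly $o_p(T^{-1/4})$. Hence those of $\hat MS\hat M-R$ are uniformly $O_p(T^{-1/2})$.

Finally, $\theta/m=o(T^{-1/2})$. Gaussian concentration then bounds every entry of $R-I_N$ by $C\sqrt{\log N/T}$ w.p.a.1. For large $C_0$, all off-diagonal entries are thus set to zero w.p.a.1, and $\|\hat\Sigma_e-I_N\|_2\to_p0$. The correction subtracts $c_2\kappa$ from the limit in (B.8), leaving $c_2\kappa\theta$. ∎
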